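# The optimal error exponent for the number of mean square derivatives of a Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real Gaussian process $X$ is observed without noise at $n+1$ points of $[0,1]$. It has an unknown number $r_0$ of mean square derivatives, the last one being Hölder continuous with unknown exponent $\beta_0\in]0,1[$. Under the Hölder, off-diagonal and nondeterminism conditions of Blanke and Vial (2008), and for regular designs, we give an estimator with $\mathbb P(\widehat r_n\ne r_0)\le\exp(-(1-\beta_0+o(1))\,n\ln n)$. No consistent estimator achieves a larger constant over this class, and the interpolation estimator of Blanke and Vial achieves exactly half of it for centered processes. With a spectral lower bound in place of nondeterminism, we find the optimal exponent for every design: $n\ln n$ is then replaced by $\sum_k\ln(1/(u_{k+r_0+1}-u_k))$. Finally, for regular designs, the off-diagonal condition can be dropped without loss if and only if $r_0=0$ or $\beta_0\ge1/2$.

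*MSC:* 62M09; 60G15; 60F10; 60G17

*Keywords:* Inference for Gaussian processes; Error exponent; Local nondeterminism; Divided differences; Irregular designs

## 1. Introduction

Consider a real Gaussian process $X=\{X(t),t\in[0,1]\}$ with $r_0$ derivatives in quadratic mean, $X^{(r_0)}$ having Hölder exponent $\beta_0\in]0,1[$. Rules for reconstructing or integrating a path are usually tuned to $r_0$, which must therefore be recovered from observations $X(u_0),\dots,X(u_n)$. Since $r_0$ is an integer, an estimator is judged by its probability of error. We determine how small this probability can be made.

For regular designs, Blanke and Vial [3, Theorem 3.1] proved that an estimator based on Lagrange interpolation fails with probability $\mathcal O(\exp(-c\,\varphi_n(\beta_0)))$, where

$$\varphi_n(\beta_0)=n\ \text{ if }\beta_0<\tfrac12,\qquad \varphi_n(\tfrac12)=\frac n{\ln n},\qquad \varphi_n(\beta_0)=n^{2-2\beta_0}\ \text{ if }\beta_0>\tfrac12. \tag{1.1}$$

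They later turned to quadratic variations [4,5]. For locally stationary processes, [5, Theorem 3.1] gives the order (1.1) again, and gives $\exp(-cn)$ for every $\beta_0$ under a bound on a higher derivative of the covariance. Earlier, Gao and Wasilkowski [7] had treated Wiener-type measures with equidistant points and a known upper bound $r$ on the regularity. Their failure probability is $\mathcal O((n^{-1}\ln n)^{(n-r)/4})$. Thus the speed $n\ln n$ already appears in that special case, with the constant $1/4$. For the related problem of estimating a real-valued smoothness index, see for instance [10,11,13]. We know of no earlier matching lower bound for $\mathbb P(\widehat r_n\ne r_0)$.

Under the assumptions of [3], we obtain

$$\mathbb P(\widehat r_n\neq r_0)\le\Big(\frac{C\ln n}{n^{1-\beta_0}}\Big)^{n}$$

for large $n$, with an estimator that needs neither $\beta_0$ nor a bound on $r_0$. For integrated Brownian motion the exponent is $\frac12n\ln n$. At a Matérn process, no estimator that is consistent on the class can improve on the exponent $(1-\beta_0)\,n\ln n$. Both statements are special cases of results for general designs.

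Section 2 describes the processes and the designs. Section 3 contains the error bounds and their optimality, followed by three complements: locally stationary processes, the exact exponent of the estimator of [3], and the role of the off-diagonal condition. The proofs are collected in Section 4.

## 2. The general framework

### 2.1. Assumptions

The process $X$ has mean $\mu$ and covariance $K$. Throughout, $r_0\in\mathbb N_0$, $\beta_0\in]0,1[$ and

$$H=r_0+\beta_0,\qquad \kappa=r_0+1 .$$

The class $\mathcal H(r_0,\beta_0)$ of [3] is defined by four conditions, in which the $A_i$ are positive constants.

**Assumption 2.1** (A2.1)

(i) $X$ is $r_0$ times continuously differentiable in quadratic mean.

(ii) $\mathrm E(X^{(r_0)}(s)-X^{(r_0)}(t))^2\le A_1^2|s-t|^{2\beta_0}$ for all $s,t$.

(iii) For $s\ne t$, $K^{(\kappa,\kappa)}(s,t)$ exists and $|K^{(\kappa,\kappa)}(s,t)|\le A_2|s-t|^{2\beta_0-2}$.

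(iv) For $0\le a<t<b\le1$,
$$\operatorname{Var}\big(X(t)\mid X(s),\,s\in[0,a]\cup[b,1]\big)\ge A_3^2\Big(\frac{(b-t)(t-a)}{b-a}\Big)^{2H}.$$

Condition (iv), which comes from [15], is a form of local nondeterminism [2]. The value $\beta_0=0$ with $r_0\ge1$ is also allowed in [3], but that case is void. Indeed, by (i) a finite difference of order $r_0+1$ and step $h$ has standard deviation $o(h^{r_0})$, while (iv) at an inner node would bound it below by a multiple of $h^{r_0}$.

For completely arbitrary designs we replace (iv) by a spectral condition. If $\nu=\sum c_i\delta_{t_i}$ is a finitely supported real measure on $[0,1]$, put $\nu(f)=\sum c_if(t_i)$ and $\widehat\nu(\xi)=\sum c_ie^{-\iota t_i\xi}$.

**Assumption 2.2** (A2.2) For some $A_4>0$, the inequality
$$\operatorname{Var}\nu(X)\ge A_4^2\int_{\mathbb R}|\widehat\nu(\xi)|^2(1+\xi^2)^{-H-1/2}\,\mathrm d\xi \tag{2.1}$$
holds

(i) for every $\nu$ that vanishes on polynomials of degree at most $r_0$;

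(ii) for every $\nu$.

**Example 1** (*Matérn processes*). For non-integer $H>0$, let $M_H$ be the centered stationary Gaussian process with spectral density $(1+\xi^2)^{-H-1/2}$. It belongs to $\mathcal H([H],H-[H])$, where $[\cdot]$ is the integer part [3, Example 3]. It satisfies A2.2(ii) with equality.

**Example 2** (*Integrated fractional Brownian motion*). The $r_0$-fold integral of a fractional Brownian motion of index $\beta_0$ belongs to $\mathcal H(r_0,\beta_0)$ [3, Example 1]. For $\nu$ as in A2.2(i), $\operatorname{Var}\nu(X)$ is a constant multiple of $\int|\widehat\nu(\xi)|^2|\xi|^{-2H-1}\mathrm d\xi$. Hence A2.2(i) holds.

**Example 3** (*Perturbations*). Adding a deterministic function or an independent Gaussian process preserves A2.1(iv) and each part of A2.2, as one sees by conditioning on the added term.

### 2.2. The sampling scheme

A design is any deterministic family $0\le u_0<\dots<u_n\le1$, depending on $n$. For $1\le r\le n$ we set

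$$\ell_{r,k}=u_{k+r}-u_k,\qquad \Lambda_n(r)=\sum_{k=0}^{n-r}\ln\frac1{\ell_{r,k}} .$$

The quantity $\Lambda_n(r)$ is nonincreasing in $r$. Since $\sum_k\ell_{r,k}\le r$, Jensen's inequality gives

$$\Lambda_n(r)\ge(n-r+1)\ln\frac{n-r+1}r . \tag{2.2}$$

We call a sequence of designs *balanced* if $\Lambda_n(r)/\Lambda_n(1)\to1$ for each fixed $r$.

The *regular* designs of [3] are defined by $\int_0^{u_i}\psi=i/n$, for a positive continuous density $\psi$. Their gaps lie between two constant multiples of $1/n$. Hence they are balanced, with $\Lambda_n(r)=n\ln n+\mathcal O(n)$. The geometric design $u_i=2^{i-n}$ is balanced too, with $\Lambda_n(r)\sim\frac{\ln2}2n^2$.

Let $D_{r,k}f$ be $r!$ times the divided difference of $f$ at $u_k,\dots,u_{k+r}$, and let

$$\Delta_{r,k}f=D_{r,k+1}f-D_{r,k}f=\frac{\ell_{r+1,k}}{r+1}\,D_{r+1,k}f . \tag{2.3}$$

For $f\in C^r$, the Hermite–Genocchi formula reads

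$$D_{r,k}f=\int f^{(r)}\,\mathrm d\pi_{r,k}, \tag{2.4}$$

where $\pi_{r,k}$ is the law of $\sum_{i=0}^r\tau_iu_{k+i}$ for $(\tau_0,\dots,\tau_r)$ uniform on the simplex. For $r\le r_0$, it holds in quadratic mean with $f=X$. Finally, we put

$$V_n(r)=\sum_{k=0}^{n-r-1}(\Delta_{r,k}X)^2,\qquad T_rf=\big(D_{0,0}f,\dots,D_{r-1,0}f;\ D_{r,0}f,\dots,D_{r,n-r}f\big).$$

The vector $T_rf\in\mathbb R^{n+1}$ is an invertible triangular transform of $(f(u_0),\dots,f(u_n))$.

## 3. Main results

We write

$$L_n=\Lambda_n(\kappa),\qquad d_n=\Lambda_n(1)-\Lambda_n(\kappa+2),$$

and assume $n\ge\kappa+2$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the process but not on $n$. Except in statements restricted to regular designs, they do not depend on the design. The Euclidean and maximum norms are denoted by $|\cdot|$ and $|\cdot|_\infty$.

### 3.1. Upper and lower bounds for divided differences

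**Proposition 3.1.** *Assume A2.1(i), (ii).*

(a) *$\mathrm E(D_{r,k}X)^2\le C$ for $r\le r_0$, and $\mathrm E(D_{\kappa,k}X)^2\le C\ell_{\kappa,k}^{2\beta_0-2}$.*

(b) *For $1\le r\le r_0$, $\mathrm E\,V_n(r)\le Cn^{\max(1-2\beta_0,0)}$.*

(c) *If $\beta_0\ge1/2$ or A2.1(iii) holds, then for $1\le r\le r_0$ the eigenvalues of the covariance matrix of $(\Delta_{r,k}X)_k$ are at most $C$.*

The lower bounds concern the joint law of the differences, and not only their individual variances. This is the source of the gain over (1.1).

**Proposition 3.2.**

(a) *Under A2.1(iv),*
$$\tfrac12\ln\det\operatorname{Cov}\big((\Delta_{\kappa,k}X)_{0\le k\le n-\kappa-2}\big)\ge(1-\beta_0)L_n-\kappa d_n-Cn .$$

(b) *Under A2.2(i), $\operatorname{Var}(D_{\kappa,k}X\mid D_{\kappa,j}X,\ j\ne k)\ge c\,\ell_{\kappa,k}^{2\beta_0-2}$.*

(c) *Under A2.2(ii), $\Sigma=\operatorname{Cov}(T_\kappa X)$ is invertible and*
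$$\tfrac12\ln\det\Sigma\ge(1-\beta_0)L_n-Cn,\qquad a^\top\Sigma^{-1}a\le Cn|a|_\infty^2\quad(a\in\mathbb R^{n+1}).$$

### 3.2. Estimation of $r_0$ and optimality

We define

$$\widehat r_n=\min\Big\{r\in\{1,\dots,n-1\}:\ V_n(r)>\frac{\Lambda_n(r)^2}{n}\Big\}-1, \tag{3.1}$$

with $\widehat r_n=n-1$ if the set is empty. On an equidistant design this is the estimator of [4,5], up to the choice of threshold. The local weights in (2.3) and the threshold in (3.1) adapt it to general designs.

**Theorem 3.1.** *Assume A2.1(i), (ii). There is an $n_0$ such that the following bounds hold for all $n\ge n_0$ and all designs.*

(a) *If $r_0=0$, or $\beta_0\ge1/2$, or A2.1(iii) holds, then*
$$\mathbb P(\widehat r_n<r_0)\le r_0\exp(-cL_n^2/n).$$

(b) *Under A2.1(iv),*
$$\ln\mathbb P(\widehat r_n>r_0)\le-(1-\beta_0)L_n+n\ln(L_n/n)+Cn+\kappa d_n .$$

(c) *Under A2.2(i),*
$$\ln\mathbb P(\widehat r_n>r_0)\le-(1-\beta_0)L_n+n\ln(L_n/n)+Cn+\frac{L_n}{n-r_0}.$$

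(d) *If $X$ is centered, $\ln\mathbb P(\widehat r_n\ne r_0)\ge-(1-\beta_0)L_n-Cn$.*

By (2.2), $L_n/n\to\infty$. Moreover $d_n=o(L_n)$ for balanced designs and $d_n=\mathcal O(n)$ for regular ones. The next statement follows at once.

**Corollary 3.1.** *Assume A2.1(i), (ii). If $r_0\ge1$ and $\beta_0<1/2$, assume also A2.1(iii). Suppose either that A2.1(iv) holds and the designs are balanced, or that A2.2(i) holds and the designs are arbitrary. Then*

$$\limsup_{n\to\infty}\frac1{L_n}\ln\mathbb P(\widehat r_n\ne r_0)\le-(1-\beta_0). \tag{3.2}$$

*If $X$ is centered, the limit exists and equals $-(1-\beta_0)$. For $X\in\mathcal H(r_0,\beta_0)$ and a regular design, $\mathbb P(\widehat r_n\ne r_0)\le(Cn^{\beta_0-1}\ln n)^n$ for large $n$.*

Now let $\rho_n(X)$ be any measurable function of $X(u_0),\dots,X(u_n)$. We say that $(\rho_n)$ is *Matérn-consistent* if $\mathbb P(\rho_n(M_h)=[h])\to1$ for every non-integer $h>0$. Every estimator that is consistent on all the classes $\mathcal H(r_0,\beta_0)$ has this property. By Corollary 3.1, $\widehat r_n$ has it for any sequence of designs.

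**Theorem 3.2.** *Let the designs be arbitrary and let $(\rho_n)$ be Matérn-consistent. If $X$ satisfies A2.1(i), (ii) and A2.2(ii), and $\mu\in C^{\kappa}([0,1])$, then*

$$\liminf_{n\to\infty}\frac1{L_n}\ln\mathbb P(\rho_n(X)\ne r_0)\ge-(1-\beta_0).$$

**Remark 3.1.** (1) Theorem 3.2 applies to $M_H$, which satisfies all the assumptions of Section 2.1. So the constant in (3.2) is the best possible over either class of Corollary 3.1, for every $(r_0,\beta_0)$. We do not assert this lower bound at processes that violate A2.2(ii).

(2) By (2.2), regular designs have the smallest exponent, to first order. For comparison, take equally spaced clusters of $m$ points, with $m$ fixed and gaps $n^{-a}$, $a>1$, inside each cluster. Then
$$L_n\sim\big(1+(a-1)\max(1-\kappa/m,\,0)\big)\,n\ln n .$$
Under A2.2, such clusters raise the optimal exponent exactly when $m\ge r_0+2$. This relies on the observations being free of noise.

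### 3.3. Complements for regular designs

In [5], nondeterminism is not assumed. It is replaced by local stationarity: for some positive continuous function $v$,

$$\lim_{h\to0}\ \sup_{0<|s-t|\le h}\Big|\frac{\mathrm E(X^{(r_0)}(s)-X^{(r_0)}(t))^2}{|s-t|^{2\beta_0}}-v(t)\Big|=0 . \tag{3.3}$$

For $\beta_0\ge1/2$, the bound $\exp(-cn)$ is obtained there when $K^{(\kappa+1,\kappa+1)}$ exists off the diagonal and

$$|K^{(\kappa+1,\kappa+1)}(s,t)|\le C|s-t|^{2\beta_0-4}. \tag{3.4}$$

**Theorem 3.3.** *Let the design be regular. Assume A2.1(i), (3.3) and $\mu\in C^\kappa([0,1])$. Suppose either that $\beta_0<3/4$ and A2.1(iii) holds, or that $\beta_0\ge1/2$ and (3.4) holds. Then*
$$\mathbb P(\widehat r_n\ne r_0)\le\exp\big(-(1-\beta_0+o(1))\,n\ln n\big).$$

Next we return to the estimator of [3], denoted here by $\widetilde r_n$. Let $N_r=r[n/(2r)]$, and let $\widetilde X_r$ be the piecewise Lagrange interpolant of degree $r$ at $u_0,u_2,\dots,u_{2N_r}$. With $R_{r,k}=X(u_{2k+1})-\widetilde X_r(u_{2k+1})$, put

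$$B_n(r)=\Big\{\frac1{N_r}\sum_{k=0}^{N_r-1}R_{r,k}^2\ge n^{-2r}h_n\Big\},$$

where $h_n\to\infty$ and $h_n=n^{o(1)}$. Then $\widetilde r_n+1$ is the first $r\le p_n$ for which $B_n(r)$ occurs, where $p_n\to\infty$ is an iterated logarithm. If there is no such $r$, $\widetilde r_n$ takes a value outside $\mathbb N_0$.

**Proposition 3.3.** *For $X\in\mathcal H(r_0,\beta_0)$ and a regular design,*
$$\limsup_{n\to\infty}\frac{\ln\mathbb P(\widetilde r_n\ne r_0)}{n\ln n}\le-\frac{1-\beta_0}2 .$$
*If $X$ is centered, the limit exists and equality holds.*

Reserving every other observation as a knot thus costs exactly half of the exponent. This agrees with the simulations of [5, Section 5.1], in which $\widetilde r_n$ is the less reliable estimator.

Corollary 3.1 uses A2.1(iii) only when $r_0\ge1$ and $\beta_0<1/2$. In that range the condition cannot simply be omitted.

**Theorem 3.4.** *Let $r_0\ge1$ and $\beta_0<1/2$, and let the design be regular.*

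(a) *Under A2.1(i), (ii), (iv), $\mathbb P(\widehat r_n\ne r_0)\le\exp(-cn^{2\beta_0}\ln^2n)$ for large $n$.*

(b) *Let $(\rho_n)$ be Matérn-consistent and let $\varepsilon>0$. There is a centered Gaussian process satisfying A2.1(i), (ii), (iv) and A2.2(ii) such that $\mathbb P(\rho_n(X)\ne r_0)\ge\exp(-n^{2\beta_0+\varepsilon})$ for infinitely many $n$.*

## 4. Auxiliary results and proofs

### 4.1. Auxiliary results

We first gather standard Gaussian facts. The use of conditional variances to bound small ball probabilities is classical; see for example [14].

**Lemma 4.1.** *Let $W$ be a Gaussian vector in $\mathbb R^N$ with covariance $\Sigma$, and let $x>0$.*

(a) *If the eigenvalues of $\Sigma$ are at most $\sigma^2$, then $\mathbb P(|W|>(\mathrm E|W|^2)^{1/2}+x)\le e^{-x^2/(2\sigma^2)}$.*

(b) *One has $\det\Sigma=\prod_k\operatorname{Var}(W_k\mid W_j,j<k)\ge\prod_k\operatorname{Var}(W_k\mid W_j,j\ne k)$. If $\det\Sigma>0$, then*
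$$\mathbb P(|W|\le x)\le(ex^2/N)^{N/2}(\det\Sigma)^{-1/2}.$$

(c) *If $W$ is centered, $\operatorname{Var}W_k\le s_k^2$ and $x\le\min_ks_k$, then $\mathbb P(|W|_\infty\le x)\ge\prod_k\frac{x}{3s_k}$.*

**Proof.** Part (a) is the Gaussian concentration inequality for Lipschitz functions [12]. In (b), the identity is the Cholesky factorization, and further conditioning reduces variances. The density of $W$ is at most $(2\pi)^{-N/2}(\det\Sigma)^{-1/2}$, and a ball of radius $x$ has volume at most $(2\pi ex^2/N)^{N/2}$. Part (c) follows from Šidák's inequality $\mathbb P(|W|_\infty\le x)\ge\prod_k\mathbb P(|W_k|\le x)$ [16]. $\square$

We now construct smooth functions dual to the coordinates of $T_r$. The device is that of de Boor's local dual functionals for B-splines [6]. Fix smooth functions $\chi$ and $\theta$ on $\mathbb R$ such that $\chi=0$ on $]-\infty,0]$, $\chi=1$ on $[1,\infty[$, $\theta=1$ on $[0,1]$, and $\theta=0$ outside $[-1,2]$. For a given $r\ge1$, set

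$$P_j(t)=\frac1{j!}\prod_{i=0}^{j-1}(t-u_i),\qquad G_k(t)=\frac{\ell_{r,k}}{r!}\,\chi\Big(\frac{t-u_k}{\ell_{r,k}}\Big)\prod_{i=1}^{r-1}(t-u_{k+i}).$$

For $a=(p_0,\dots,p_{r-1};q_0,\dots,q_{n-r})$, let
$$F_a=\theta\Big(\sum_jp_jP_j+\sum_kq_kG_k\Big).$$
We write $\|g\|_{(s)}^2=\int|\widehat g(\xi)|^2(1+\xi^2)^s\,\mathrm d\xi$.

**Lemma 4.2.** *Let $\beta\in]0,1[$ and $s=r+\beta-1/2$. With constants depending only on $r$ and $\beta$:*

(a) *$T_rF_a=a$;*

(b) *on $[0,1]$, $|F_a^{(j)}|\le C|a|_\infty$ for $j\le r$, and $|F_a^{(r+1)}|\le C|a|_\infty/\min_k\ell_{r,k}$;*

(c) *$\|\theta P_j\|_{(s)}\le C$, $\ \|\theta G_k\|_{(s)}\le C\ell_{r,k}^{1-\beta}$ and $\|F_a\|_{(s)}^2\le Cn|a|_\infty^2$.*

**Proof.** Write $\ell_k=\ell_{r,k}$.

(a) For $i,j<r$, the Newton polynomials satisfy $D_{i,0}P_j=\delta_{ij}$ and $D_{r,k}P_j=0$. The function $G_k$ vanishes at $u_i$ for all $i\le k+r-1$. Hence $D_{i,0}G_k=0$ for $i<r$, and $D_{r,j}G_k=0$ for $j<k$. At the points $u_i$ with $i\ge k+1$, it agrees with one polynomial of degree $r-1$, so $D_{r,j}G_k=0$ for $j>k$. Finally,
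$$D_{r,k}G_k=\frac{r!\,G_k(u_{k+r})}{\prod_{i=0}^{r-1}(u_{k+r}-u_{k+i})}=1 .$$

(b) We have $G_k(t)=\ell_k^rg_k((t-u_k)/\ell_k)$, where $g_k(x)=\chi(x)\prod_{i=1}^{r-1}(x-x_i)/r!$ for some $x_i\in[0,1]$. The function $\phi_k=g_k^{(r)}$ is supported in $[0,1]$, and $|\phi_k|+|\phi_k'|\le C$. For $j<r$ we have $|g_k^{(j)}(x)|\le C(1+|x|)^{r-1-j}$, whence $|G_k^{(j)}|\le C\ell_k$ on $[-1,2]$. Put

$$m=\sum_j|p_j|+\sum_k|q_k|\ell_k\le2r|a|_\infty,\qquad \lambda(t)=\sum_kq_k\,\phi_k\Big(\frac{t-u_k}{\ell_k}\Big).$$

By Leibniz's rule, $|F_a^{(j)}|\le Cm$ for $j<r$, and $F_a^{(r)}=\lambda+R$, where $R$ vanishes on $[0,1]$ and $|R|+|R'|\le Cm$. Each point is interior to at most $r$ of the intervals $[u_k,u_{k+r}]$. Therefore

$$\|\lambda\|_\infty\le C|a|_\infty,\qquad\|\lambda'\|_\infty\le\frac{C|a|_\infty}{\min_k\ell_k},\qquad\|\lambda'\|_{L^1}\le Cn|a|_\infty, \tag{4.1}$$

and (b) follows.

(c) Let $J(g)=\int|\xi|^{2\beta-1}|\widehat g(\xi)|^2\mathrm d\xi$. For smooth $g$ supported in $[-1,2]$, we have $|\widehat g(\xi)|\le C(\|g\|_\infty+\|g'\|_\infty)/(1+|\xi|)$. Since $0<\beta<1$, this gives $J(R)\le Cm^2$ and $J(\phi_k)\le C$. From $(1+\xi^2)^s\le C(1+|\xi|^{2r+2\beta-1})$ we get

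$$\|F_a\|_{(s)}^2\le C\big(m^2+J(\lambda)\big).$$

For $\theta P_j$, we have $m=1$ and $\lambda=0$. For $\theta G_k$, we have $m=\ell_k$ and, by scaling, $J(\lambda)=\ell_k^{2-2\beta}J(\phi_k)$. This proves the first two bounds.

For general $a$, (4.1) yields $\|\lambda(\cdot+h)-\lambda\|_{L^2}^2\le C|a|_\infty^2\min(n|h|,1)$. The frequencies $|\xi|\le1$ contribute at most $C|a|_\infty^2$ to $J(\lambda)$. As $2\beta-1\le\beta$, the others contribute at most

$$\int|\xi|^\beta|\widehat\lambda(\xi)|^2\mathrm d\xi=c_\beta\int\frac{\|\lambda(\cdot+h)-\lambda\|_{L^2}^2}{|h|^{1+\beta}}\,\mathrm dh\le Cn^\beta|a|_\infty^2 ,$$

where the equality comes from Plancherel's formula. $\square$

### 4.2. Proof of Proposition 3.1

The first bound in (a) follows from (2.4). For $0\le r\le r_0$, the same formula gives

$$\Delta_{r,k}X=\iint\big(X^{(r)}(t)-X^{(r)}(s)\big)\,\pi_{r,k}(\mathrm ds)\,\pi_{r,k+1}(\mathrm dt). \tag{4.2}$$

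Hence $\mathrm E(\Delta_{r,k}X)^2$ is at most $C\ell_{r+1,k}^2$ if $r<r_0$, and at most $A_1^2\ell_{\kappa,k}^{2\beta_0}$ if $r=r_0$. With (2.3), this completes (a). Summing over $k$, and using $\sum_k\ell_{r+1,k}\le r+1$ and Hölder's inequality, we obtain (b).

If $r<r_0$ or $\beta_0\ge1/2$, the same sums show that the covariance matrix in (c) has bounded trace. There remains the case $r=r_0$, $\beta_0<1/2$, under A2.1(iii).

Let $I_k=[u_k,u_{k+\kappa}]$. By A2.1(iii), the covariance of the increments of $X^{(r_0)}$ over two disjoint intervals is bounded in absolute value by the integral of $A_2|x-y|^{2\beta_0-2}$ over their product. By continuity this extends to intervals with a common endpoint. So (4.2) gives, for $|j-k|\ge\kappa$,

$$|\operatorname{Cov}(\Delta_{r_0,k}X,\Delta_{r_0,j}X)|\le A_2\int_{I_k}\int_{I_j}|x-y|^{2\beta_0-2}\,\mathrm dy\,\mathrm dx .$$

The sum over these $j$ is at most

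$$\kappa A_2\int_{I_k}\int_{\mathbb R\setminus I_k}|x-y|^{2\beta_0-2}\,\mathrm dy\,\mathrm dx=\frac{\kappa A_2\,\ell_{\kappa,k}^{2\beta_0}}{\beta_0(1-2\beta_0)}\le C .$$

Each of the fewer than $2\kappa$ remaining entries of the row is at most $A_1^2$ in absolute value. The absolute row sums are therefore bounded, and so are the eigenvalues. $\square$

### 4.3. Proof of Proposition 3.2

(a) Let $\kappa+1\le i\le n-1$. The variable $\Delta_{\kappa,i-\kappa-1}X$ is a linear combination of $X(u_0),\dots,X(u_i)$, in which $X(u_i)$ has the coefficient

$$\frac{\kappa!}{\prod_{j=1}^\kappa(u_i-u_{i-j})}\ge\ell_{\kappa+2,\,i-\kappa-1}^{-\kappa}.$$

The preceding coordinates involve only $X(u_0),\dots,X(u_{i-1})$. Apply A2.1(iv) with $a=u_{i-1}$, $t=u_i$ and $b=1$. By Lemma 4.1(b), the square root of the determinant is at least

$$A_3^{\,n-\kappa-1}\,e^{\kappa\Lambda_n(\kappa+2)}\Big(\prod_{i=\kappa+1}^{n-1}\frac{1-u_i}{1-u_{i-1}}\,\ell_{1,i-1}\Big)^H .$$

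The ratios telescope to $(1-u_{n-1})/(1-u_\kappa)\ge\ell_{1,n-1}$. The product in parentheses is thus at least $e^{-\Lambda_n(1)}$. To conclude, note that

$$\kappa\Lambda_n(\kappa+2)-H\Lambda_n(1)=(1-\beta_0)\Lambda_n(1)-\kappa d_n\ge(1-\beta_0)L_n-\kappa d_n .$$

(b) We use Lemma 4.2 with $r=\kappa$ and $\beta=\beta_0$, so that $s=H+1/2$. Let $\nu$ satisfy (2.1), and let $g$ be smooth with compact support. Fourier inversion and the Cauchy–Schwarz inequality give

$$\nu(g)^2\le C\|g\|_{(s)}^2\operatorname{Var}\nu(X). \tag{4.3}$$

Take $\nu=\sum_jb_jD_{\kappa,j}$ with $b_k=1$. It vanishes on polynomials of degree at most $r_0$, and $\nu(\theta G_k)=1$. Hence $\operatorname{Var}\nu(X)\ge c\,\ell_{\kappa,k}^{2\beta_0-2}$. The infimum over such $b$ is the conditional variance in question.

(c) Now (4.3) applies to $\nu=b^\top T_\kappa$ for every $b\in\mathbb R^{n+1}$. With $g=F_a$ it becomes

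$$(b^\top a)^2\le C\|F_a\|_{(s)}^2\;b^\top\Sigma b .$$

The choice $a=b$ shows that $\Sigma$ is invertible. The choice $b=\Sigma^{-1}a$ gives $a^\top\Sigma^{-1}a\le Cn|a|_\infty^2$. Finally, let $a$ run through the canonical basis and argue as in (b). Given all the other coordinates of $T_\kappa X$, each of the first $\kappa$ has variance at least $c$, and $D_{\kappa,k}X$ has variance at least $c\,\ell_{\kappa,k}^{2\beta_0-2}$. Lemma 4.1(b) then bounds the determinant. $\square$

### 4.4. Proof of Theorem 3.1

Let $S_n=\{V_n(\kappa)\le L_n^2/n\}$. Since $\Lambda_n(r)\ge L_n$ for $r\le r_0$, definition (3.1) gives

$$\{\widehat r_n<r_0\}\subset\bigcup_{r=1}^{r_0}\{V_n(r)>L_n^2/n\},\qquad\{\widehat r_n>r_0\}\subset S_n\subset\{\widehat r_n\ne r_0\}.$$

Recall that $L_n/n\to\infty$ uniformly over designs, by (2.2).

(a) Let $1\le r\le r_0$. By Proposition 3.1(b), $\mathrm E\,V_n(r)\le Cn\le L_n^2/(4n)$ for $n\ge n_0$. Let $\sigma^2$ bound the eigenvalues of the covariance matrix of $(\Delta_{r,k}X)_k$. Lemma 4.1(a) yields

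$$\mathbb P\big(V_n(r)>L_n^2/n\big)\le\exp\Big(-\frac{L_n^2}{8n\sigma^2}\Big). \tag{4.4}$$

By Proposition 3.1(c), we may take $\sigma^2=C$.

(b) On $S_n$, the vector of Proposition 3.2(a) has norm at most $x=L_n/\sqrt n$. For $n\ge n_0$ its dimension $N$ lies in $[n/2,n]$, so that

$$(ex^2/N)^{N/2}\le\big(\sqrt{2e}\,L_n/n\big)^n . \tag{4.5}$$

Lemma 4.1(b) and Proposition 3.2(a) give the stated bound for $\mathbb P(S_n)$.

(c) Let $k^*$ maximize $\ell_{\kappa,k}$. The sum $L_n$ has $n-r_0$ terms, so $\ln(1/\ell_{\kappa,k^*})\le L_n/(n-r_0)$. Condition on $D_{\kappa,k^*}X$. The vector $(\Delta_{\kappa,k}X)_{0\le k\le n-\kappa-1}$ is then the image of $(D_{\kappa,k}X)_{k\ne k^*}$ under an affine map of determinant $\pm1$. By Proposition 3.2(b) and Lemma 4.1(b), its conditional covariance $\Sigma^*$ satisfies

$$\tfrac12\ln\det\Sigma^*\ge(1-\beta_0)\sum_{k\ne k^*}\ln\frac1{\ell_{\kappa,k}}-Cn\ge(1-\beta_0)L_n-\frac{L_n}{n-r_0}-Cn .$$

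Apply Lemma 4.1(b) and (4.5) conditionally, and take expectations.

(d) By Proposition 3.1(a), Lemma 4.1(c) applies to $(D_{\kappa,k}X)_k$ with $x=1$ and $s_k=C\ell_{\kappa,k}^{\beta_0-1}\ge1$. Hence

$$\mathbb P\big(\max_k|D_{\kappa,k}X|\le1\big)\ge\exp\big(-(1-\beta_0)L_n-Cn\big).$$

On this event $V_n(\kappa)\le4n\le L_n^2/n$, so $S_n$ occurs. $\square$

### 4.5. Proof of Theorem 3.2

We use a change of measure in the manner of Bahadur [1]. Fix $\delta\in]0,1[$ and let $Y=M_{\kappa+\delta}$. Constants may now depend on $\delta$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $T_\kappa X$ and $T_\kappa Y$.

Hadamard's inequality and Proposition 3.1(a) give

$$\tfrac12\ln\det\Sigma\le(1-\beta_0)L_n+Cn . \tag{4.6}$$

The process $Y$ has parameters $(\kappa,\delta)$. So by Proposition 3.2(c),

$$\tfrac12\ln\det\operatorname{Cov}(T_{\kappa+1}Y)\ge(1-\delta)\Lambda_n(\kappa+1)-Cn .$$

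By (2.3), $T_{\kappa+1}Y$ is a triangular transform of $T_\kappa Y$ with determinant $(\kappa+1)^{n-\kappa}e^{\Lambda_n(\kappa+1)}$. Therefore

$$\tfrac12\ln\det\Sigma'\ge-\delta\Lambda_n(\kappa+1)-Cn\ge-\delta L_n-Cn . \tag{4.7}$$

Since $\delta>0$, Kolmogorov's criterion provides a version of $Y$ with paths in $C^\kappa([0,1])$. Choose $z$ such that $\max_{j\le\kappa}\sup_{[0,1]}|Y^{(j)}|\le z$ with probability at least $3/4$. By (2.4), $|T_\kappa Y|_\infty\le z$ on this event, whatever the design. In the same way, $|T_\kappa\mu|_\infty\le C$.

Let $f_X$ and $f_Y$ be the densities of $T_\kappa X$ and $T_\kappa Y$. For $|a|_\infty\le z$, relations (4.6), (4.7) and the last bound of Proposition 3.2(c) imply

$$\frac{f_X(a)}{f_Y(a)}\ge\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}e^{-\frac12(a-T_\kappa\mu)^\top\Sigma^{-1}(a-T_\kappa\mu)}\ge e^{-(1-\beta_0+\delta)L_n-Cn}.$$

As $T_\kappa$ is an invertible transform of the data, $\rho_n$ is a function of it. Integrating, we find

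$$\mathbb P(\rho_n(X)\ne r_0)\ge e^{-(1-\beta_0+\delta)L_n-Cn}\;\mathbb P\big(\rho_n(Y)=\kappa,\ |T_\kappa Y|_\infty\le z\big).$$

By consistency, the last probability exceeds $1/2$ for large $n$. Take logarithms, divide by $L_n$, let $n\to\infty$, and then let $\delta\to0$. $\square$

### 4.6. Proof of Theorem 3.3

Condition (3.3) implies A2.1(ii), and Theorem 3.1(a) applies under either alternative. It remains to bound $\mathbb P(S_n)$. Put $Z=X^{(r_0)}$ and

$$W_k=v(u_k)^{-1/2}\,(n\psi(u_k))^{\beta_0-1}\,\Delta_{\kappa,k}X,\qquad\Sigma=\operatorname{Cov}(W).$$

Let $\gamma$ be the covariance sequence of the differences of order $\kappa+1$, at unit step, of the $r_0$-fold integrated standard fractional Brownian motion. Its spectral density is proportional to

$$|1-e^{\iota\xi}|^{2\kappa+2}\sum_{p\in\mathbb Z}|\xi+2\pi p|^{-2H-1},$$

which is bounded and almost everywhere positive. We compare $\Sigma$ with the Toeplitz matrix $\Gamma=(\gamma(j-k))$ of the same size.

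*Entries near the diagonal.* By (2.3) and (2.4), $\Delta_{\kappa,k}X=\int Z\,\mathrm d\nu_k$, where

$$\nu_k=\frac{\kappa(\pi_{r_0,k+2}-\pi_{r_0,k+1})}{\ell_{\kappa,k+1}}-\frac{\kappa(\pi_{r_0,k+1}-\pi_{r_0,k})}{\ell_{\kappa,k}}$$

has mass zero and total variation $\mathcal O(n)$. Thus

$$\mathrm E(\Delta_{\kappa,k}X\,\Delta_{\kappa,j}X)=-\tfrac12\iint\mathrm E(Z(s)-Z(t))^2\,\nu_k(\mathrm ds)\,\nu_j(\mathrm dt).$$

Fix $j-k$. By (3.3), replacing the integrand by $v(u_k)|s-t|^{2\beta_0}$ changes this expression by $o(n^{2-2\beta_0})$, uniformly in $k$. For each fixed $i$, the rescaled knots $n\psi(u_k)(u_{k+i}-u_k)$ tend to $i$, uniformly in $k$. The measures in (2.4) depend continuously on the knots, so $\mathrm E\,W_kW_j\to\gamma(j-k)$ uniformly in $k$. Since $\mu\in C^\kappa$, we have $\mathrm E\,W_k=\mathcal O(n^{\beta_0-1})$. Hence $\Sigma_{kj}\to\gamma(j-k)$, uniformly in $k$.

*Entries far from the diagonal.* Let $r=\kappa$ under A2.1(iii), and $r=\kappa+1$ under (3.4). For $|j-k|>r$, apply the mean value theorem for divided differences in each variable. It shows that $\operatorname{Cov}(D_{r,k}X,D_{r,j}X)$ is a value of $K^{(r,r)}$ on $[u_k,u_{k+r}]\times[u_j,u_{j+r}]$. Together with (2.3) and the boundedness of $\operatorname{Var}W_k$, this gives

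$$|\Sigma_{kj}|\le C(1+|j-k|)^{-b},$$

with $b=2-2\beta_0$ in the first case and $b=4-2\beta_0$ in the second. In both cases $b>1/2$. Passing to the limit, $\gamma$ obeys the same bound. It follows that

$$\sum_{k,j}(\Sigma_{kj}-\Gamma_{kj})^2=o(n). \tag{4.8}$$

*Conclusion.* By Szegő's theorem [8], the empirical distribution of the eigenvalues of $\Gamma$ converges to the law of its symbol at a uniform frequency. That law has no mass at $0$. By the Hoffman–Wielandt inequality [9], the sum of squared differences between the ordered eigenvalues of $\Sigma$ and of $\Gamma$ is at most the sum in (4.8). So for each $\varepsilon\in]0,1/2[$ there is an $\eta>0$ such that, for large $n$, at least $(1-\varepsilon)n$ eigenvalues of $\Sigma$ exceed $\eta$.

On $S_n$ we have $|W|^2\le Cn^{2\beta_0-1}\ln^2n$. Apply Lemma 4.1(b) to the projection of $W$ on the span of the corresponding eigenvectors. For large $n$,

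$$\mathbb P(S_n)\le\big(C_\varepsilon\,n^{\beta_0-1}\ln n\big)^{(1-\varepsilon)n}.$$

Since $\varepsilon$ is arbitrary, the result follows. $\square$

### 4.7. Proof of Proposition 3.3

For large $n$,

$$B_n(\kappa)^c\subset\{\widetilde r_n\ne r_0\}\subset B_n(\kappa)^c\cup\bigcup_{r=1}^{r_0}B_n(r).$$

We borrow two estimates from [3], namely Proposition 3.1 there and the bound on $T_{2,n}$ in its Section 4.5. Under A2.1 and for large $n$,

$$\mathrm E\,R_{\kappa,k}^2\le Cn^{-2H},\qquad\sum_{r=1}^{r_0}\mathbb P(B_n(r))\le4r_0\exp\big(-c\,h_nn^{2\beta_0}\varphi_n(\beta_0)\big).$$

Since $n^{2\beta_0}\varphi_n(\beta_0)\ge n^{1+\beta_0}$ for large $n$, the last sum is negligible at speed $n\ln n$.

Among the residuals, only $R_{\kappa,k}$ involves $X(u_{2k+1})$, and it does so with coefficient $1$. By A2.1(iv) on $]u_{2k},u_{2k+2}[$, its variance given the other residuals is at least $cn^{-2H}$. Lemma 4.1(b), with $x^2=N_\kappa n^{-2\kappa}h_n$, gives

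$$\mathbb P(B_n(\kappa)^c)\le\big(Ch_n^{1/2}n^{\beta_0-1}\big)^{N_\kappa}.$$

If $X$ is centered and $h_n>1$, Lemma 4.1(c) gives

$$\mathbb P(B_n(\kappa)^c)\ge\mathbb P\big(\max_k|R_{\kappa,k}|\le n^{-\kappa}\big)\ge\big(cn^{\beta_0-1}\big)^{N_\kappa}.$$

We conclude with $N_\kappa=n/2+\mathcal O(1)$ and $h_n=n^{o(1)}$. $\square$

### 4.8. Proof of Theorem 3.4

(a) The largest eigenvalue of a covariance matrix is at most its trace. By Proposition 3.1(b), (4.4) therefore holds with $\sigma^2=Cn^{1-2\beta_0}$. Combine this with Theorem 3.1(b) and $L_n\sim n\ln n$.

(b) We add to $M=M_H$ a random series, each term of which can imitate a rougher path at one sample size. Fix $\delta\in]0,1[$ with $7\delta\le\varepsilon$.

*Misleading shifts.* Let $Y$ be a centered stationary Gaussian process, independent of $M$, with spectral density

$$(1+\xi^2)^{-r_0+\delta-1/2}-(1+\xi^2)^{-H-1/2}\ge0 .$$

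Then $M+Y$ has the law of $M_{r_0-\delta}$, so $\mathbb P(\rho_n(M+Y)\ne r_0)\to1$. By Proposition 3.1(a) applied to $M+Y$, the coordinates of $T_{r_0}Y$ have variance at most $Cn^{2\delta}$. A union bound gives $\mathbb P(|T_{r_0}Y|_\infty\le n^{2\delta})\to1$.

Use Lemma 4.2 with $r=r_0$. On the design, $Y$ coincides with $F_a$ for $a=T_{r_0}Y$. By Fubini's theorem, for every large $n$ there is a deterministic function $f_n=F_{a_n}$, with $|a_n|_\infty\le n^{2\delta}$, such that

$$\mathbb P(\rho_n(M+f_n)\ne r_0)\ge1/2 .$$

By Lemma 4.2(b), on $[0,1]$ we have $|f_n^{(j)}|\le Cn^{2\delta}$ for $j\le r_0$, and

$$|f_n^{(r_0)}(t)-f_n^{(r_0)}(s)|\le Cn^{2\delta}\min(1,n|t-s|)\le Cn^{\beta_0+2\delta}|t-s|^{\beta_0}.$$

Thus $g_n=n^{-\beta_0-3\delta}f_n$ has norm at most $Cn^{-\delta}$ in the Hölder space $C^{r_0,\beta_0}([0,1])$.

*Stability.* Fix a constant $C'$, and let $g$ satisfy $\sup_{[0,1]}|g|\le C'n^{-\kappa-1}$. The design being regular, $|T_\kappa g|_\infty=\mathcal O(1/n)$. By Proposition 3.2(c) for $M$, the Kullback–Leibler divergence between the laws of $T_\kappa(M+f_n+g)$ and $T_\kappa(M+f_n)$ is $\mathcal O(1/n)$. By Pinsker's inequality, for large $n$ and all such $g$,

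$$\mathbb P(\rho_n(M+f_n+g)\ne r_0)\ge1/4 . \tag{4.9}$$

*Construction.* Choose $n_1\ge4$ large, with $n_1^\delta\ge2$, and then $n_{j+1}$ with $n_{j+1}^\delta\ge n_j^{\kappa+2}$. Then $j\le\ln n_j$ and $\sum_{i>j}n_i^{-\delta}\le2n_j^{-\kappa-2}$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, independent of $M$, and set

$$X=M+\sum_{i\ge1}\zeta_i\,g_{n_i}.$$

The Hölder norms of the $g_{n_i}$ are summable, so $X$ satisfies A2.1(i), (ii). It inherits A2.1(iv) and A2.2(ii) from $M$, by Example 3.

For $n=n_j$, let $\Omega_j$ be the event on which

$$\max_{i<j}|\zeta_i|\le n^{-\kappa-1},\qquad|\zeta_j-n^{\beta_0+3\delta}|\le n^{-\kappa-1},\qquad\sum_{i>j}|\zeta_i|n_i^{-\delta}\le n^{-\kappa-1}.$$

These three conditions are independent. By Markov's inequality, the third has probability at least $1-2/n\ge1/2$. Bounding the normal density from below for the first two, we get

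$$\mathbb P(\Omega_j)\ge\tfrac12\,(cn^{-\kappa-1})^j\exp(-n^{2\beta_0+6\delta}).$$

On $\Omega_j$ we have $\sup_{[0,1]}|X-M-f_n|\le C'n^{-\kappa-1}$, with $C'$ independent of $j$. Conditioning on $(\zeta_i)$ and using (4.9) and $j\le\ln n$, we obtain for all large $j$

$$\mathbb P(\rho_n(X)\ne r_0)\ge\tfrac14\,\mathbb P(\Omega_j)\ge\exp(-n^{2\beta_0+7\delta}).\qquad\square$$
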